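\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eop}{\hfill$\square$\medskip}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE\textbf{NECESSARY AND SUFFICIENT CONDITIONS FOR THE SEMICIRCLE LAW IN MATRIX ENSEMBLES WITH ONE LACUNARY SEQUENCE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. For sequences $(a_n)$, $(b_n)$ of nonzero integers and a uniformly distributed point $(x_1,x_2)$ of the torus we consider the symmetric matrices with entries
\[
X_{ij}=N^{-1/2}f(a_{i+j}x_1,b_{|i-j|}x_2),
\]
where $f$ has unit variance and mean zero in each variable. L\"obbe proved the semicircle law for the mean eigenvalue distribution when both sequences are lacunary, the first satisfies a Diophantine condition, and $f$ has finite variation. We assume only that one of the sequences is lacunary. We show that the semicircle law then holds in probability for all such $f\in L^2$ if and only if two explicit Diophantine conditions are satisfied. Under a quantitative form of these conditions, which follows from L\"obbe's hypotheses, the convergence is almost sure for Riemann integrable $f$. We also give a necessary and sufficient condition for each individual $f$ of finite variation. For example, any lacunary sequence may be combined with the primes or with a polynomial of degree at least three, but not with a polynomial of degree at most two.
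\end{abstract}

\section{Introduction}

\subsection*{Lacunary sequences}

A sequence $(m_n)_{n\ge0}$ of positive integers is called lacunary if
\begin{equation}\label{gap}
m_{n+1}\ge qm_n\qquad(n\ge 0)
\end{equation}
for some $q>1$. Salem and Zygmund \cite{SZ} proved the central limit theorem for the sums $\sum_{n\le N}\cos(2\pi m_nx)$. For other periodic functions the arithmetic of the sequence matters. Erd\H{o}s and Fortet (see \cite{Kac}) found a non-Gaussian limit for $m_n=2^n-1$, caused by the relation $m_{n+1}-2m_n=1$. Building on work of Gaposhkin, Aistleitner and Berkes \cite{AB} identified the exact obstruction. It is described by the equations $pm_n+p'm_{n'}=\nu$, which should have $o(N)$ solutions with $n,n'\le N$, uniformly in $\nu\neq0$. The present paper gives an exact condition for the semicircle law in a matrix version of this problem.

\subsection*{Random matrix ensembles}

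Let $\sigma$ be the semicircle law, with density $(2\pi)^{-1}\sqrt{4-t^2}$ on $[-2,2]$. Its $K$th moment $\sigma_K$ is the cardinality of the set $\mathcal D_K$ of non-crossing pair partitions of $\{1,\dots,K\}$. By Wigner's theorem \cite{W}, $\sigma$ is the limiting eigenvalue distribution of normalized symmetric matrices with independent entries. Dependence of finite range can already change the limit, see Anderson and Zeitouni \cite{AZ}. For random Toeplitz and Hankel matrices the limits have unbounded support \cite{BDJ,HM}. On the other hand, Bose and Mukherjee \cite{BM} showed that the entrywise product of independent random Toeplitz and Hankel matrices obeys the semicircle law; see \cite{Mu} for the non-symmetric case. Matrices generated by dynamical systems were studied by Adhikari, Lemm and Yau \cite{ALY} and by Adhikari and Lemm \cite{AL}.

Our ensemble is due to L\"obbe \cite{L}. Let $\T=\mathbb R/\Z$, let $(x_1,x_2)$ be uniformly distributed on $\T^2$, and let $a=(a_n)_{n\ge0}$, $b=(b_n)_{n\ge0}$ be sequences of nonzero integers. For real $f\in L^2(\T^2)$ put
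\begin{equation}\label{model}
X_N=X_N(f)=N^{-1/2}\bigl(f(a_{i+j}x_1,b_{|i-j|}x_2)\bigr)_{1\le i,j\le N}.
\end{equation}
We write $\mu_N$ for the empirical eigenvalue distribution of $X_N$, and $\tr$ for the trace divided by the dimension. We call $f$ \emph{admissible} if $\|f\|_2=1$ and $\int f(s,t)\,ds=\int f(t,s)\,ds=0$ for almost all $t$. Finite variation is always meant in the sense of Hardy and Krause.

L\"obbe assumes that $a$ and $b$ are both lacunary and that, for some $C,\varepsilon>0$ and all $K$,
\begin{equation}\label{lob}
\sum_{1\le n'<n\le 2N}\ \sum_{1\le p,p'\le N^K}\frac1{pp'}\,
\mathbf 1\Bigl\{|pa_n-p'a_{n'}|<\tfrac12q^{-CN^{1-\varepsilon}}a_{n'}\Bigr\}=o(N).
\end{equation}
He proves that $\E\tr X_N^K\to\sigma_K$ for all $K$ and all admissible $f$ of finite variation \cite[Theorem 1.1]{L}. (The words ``almost surely'' appear in that statement, but its formula and proof concern the expected moments.) He also shows that the conclusion can fail for $a_n=b_n=2^n$.

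\subsection*{Main result}

For an integer sequence $c$ let $E_N(c)$ be the number of $(n,h)\in\Z\times\Z^3$ such that the eight points $n+\omega\cdot h$, $\omega\in\{0,1\}^3$, lie in $[0,N]$ and
\[
\sum_{\omega\in\{0,1\}^3}(-1)^{|\omega|}c_{n+\omega\cdot h}=0 .
\]
Here $|\omega|=\omega_1+\omega_2+\omega_3$. Each of the following conditions asks only for an arbitrarily slow gain over the trivial bound.
\begin{itemize}
\item[(D1)] $E_N(a)+E_N(b)=o(N^4)$.
\item[(D2)] For every $h\ge1$ and all nonzero integers $p,p',r,r'$, the system
\[
pa_{i+j}+p'a_{i+j+h}=\nu,\qquad rb_{|i-j|}+r'b_{|i-j+h|}=\nu'
\]
has $o(N^2)$ solutions $1\le i,j\le N$, uniformly in $\nu,\nu'\in\Z$.
\end{itemize}

\begin{theorem}\label{A}
Let $a,b$ be sequences of nonzero integers, at least one of which is lacunary. The following are equivalent.
\begin{itemize}
\item[(i)] Conditions (D1) and (D2) hold.
\item[(ii)] For every admissible $f\in L^2(\T^2)$ we have $\mu_N\to\sigma$ weakly in probability.
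\item[(iii)] For every admissible trigonometric polynomial $f$ we have $\E\mu_N\to\sigma$ weakly.
\end{itemize}
In this case $\E|\tr X_N^K-\sigma_K|\to0$ for all $K$ and all admissible $f$ of finite variation.
\end{theorem}

No growth or monotonicity is assumed of the other sequence. For almost sure convergence we use the following condition on a single sequence $c$.
\begin{itemize}
\item[(D3)] There is $\varepsilon>0$ such that, for every $h\ge1$ and all nonzero integers $p,p'$, one can delete $o(N)$ of the indices $0\le n\le N$ so that on the remaining ones the largest multiplicity of a value of $pc_n+p'c_{n+h}$ is $O(N^{1-\varepsilon})$.
\end{itemize}

\begin{theorem}\label{B}
Let $a,b$ be as in Theorem \ref{A}. Suppose that $E_N(a)+E_N(b)=O(N^{4-\varepsilon})$ for some $\varepsilon>0$, and that at least one of $a,b$ satisfies (D3). Then almost surely $\mu_N\to\sigma$ weakly, simultaneously for all Riemann integrable admissible $f$.
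\end{theorem}

Lacunary sequences have $E_N=O(N^3)$, and (\ref{lob}) implies (D3); see (\ref{Elac}) and Section \ref{exlac}. Hence Theorem \ref{A} contains L\"obbe's theorem, and Theorem \ref{B} gives almost sure convergence under his hypotheses.

If (D1) or (D2) fails, the semicircle law may still hold for some $f$. We characterize these $f$ among the admissible functions of finite variation. Write $e(t)=e^{2\pi\mathrm it}$. For finitely supported $g:\Z\to\mathbb C$ the Gowers norm of order three \cite{G} is given by
\[
\|g\|_U^8=\sum_{h_1,h_2}\Bigl|\sum_n g(n)\overline{g(n+h_1)}\,\overline{g(n+h_2)}g(n+h_1+h_2)\Bigr|^2 .
\]
For any sequence $g$ put $U_N(g)=N^{-1/2}\|g\mathbf 1_{[0,N]}\|_U$. If $a$ is lacunary, let $c=b$, $y=x_2$ and $f_p(t)=\int f(s,t)e(-ps)\,ds$. If $b$ is lacunary, let $c=a$, $y=x_1$ and $f_p(t)=\int f(t,s)e(-ps)\,ds$. If both are, either choice may be made. We write $f_p(cy)$ for the sequence $(f_p(c_ny))_{n\geq 0}$. Finally, for $h\geq 0$ put
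\[
V_N(f,h)=\frac1N\sum_{i=1}^{N-h}\bigl|(X_N(f)^2)_{i,i+h}-\delta_{h,0}\bigr| .
\]
This measures how far nearby rows of $X_N$ are from being orthonormal.

\begin{theorem}\label{C}
Let $a,b$ be as in Theorem \ref{A}, and let $f$ be admissible and of finite variation. Then $\E\mu_N\to\sigma$ weakly if and only if
\begin{itemize}
\item[(U)] $\E U_N(f_p(cy))\to0$ for every $p\ne0$, and
\item[(V)] $\E V_N(f,h)\to0$ for every $h\ge0$.
\end{itemize}
In this case $\E|\tr X_N^K-\sigma_K|\to0$ for all $K$.
\end{theorem}

In L\"obbe's setting the requirement of mean zero in each variable turns out to be necessary as well.

\begin{corollary}\label{D}
Let $a$ and $b$ both be lacunary. Let $f$ be real and of finite variation, with $\int f=0$ and $\|f\|_2=1$. Then $\E\mu_N\to\sigma$ weakly if and only if $f$ is admissible and (V) holds.
\end{corollary}

In the proofs the lacunary sequence reduces the moments to a sum over pair partitions, as in \cite{L}. There the crossing partitions are removed by using the lacunarity of the second sequence. We bound them by its Gowers norm instead. Conversely, if that norm does not tend to zero, the inverse theorem of Green and Tao \cite{GT} and a Riesz product produce spectrum outside $[-2,2]$. The case in which neither sequence is lacunary is not treated.

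\section{Preliminaries}

We handle both positions of the lacunary sequence together. Denote it by $m$ and its variable by $x$. After exchanging the arguments of $f$ if necessary,
\begin{equation}\label{unif}
X_{ij}=N^{-1/2}f(m_{L(i,j)}x,\,c_{L'(i,j)}y),\qquad f(s,t)=\sum_pf_p(t)e(ps),
\end{equation}
where one of $L(i,j)$, $L'(i,j)$ is $i+j$ and the other is $|i-j|$. If $f$ has finite variation, then it is Riemann integrable and its sections have uniformly bounded variation. Consequently
\begin{equation}\label{decay}
\sup_t|f_p(t)|\le C/(1+|p|).
\end{equation}
Each point $(a_{i+j}x_1,b_{|i-j|}x_2)$ is uniform on $\T^2$, so $\E\tr X_N(f)^2=\|f\|_2^2$. By the Hoffman--Wielandt inequality, symmetric matrices $A,B$ and $1$-Lipschitz functions $\varphi$ satisfy
\begin{equation}\label{HW}
|\tr\varphi(A)-\tr\varphi(B)|^2\le\tr(A-B)^2 .
\end{equation}

The first lemma is a form of the ordering argument in \cite[Section 3]{L}.

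\begin{lemma}\label{count}
Let $m$ satisfy (\ref{gap}). Let $p_1,\dots,p_M$ be integers with $1\le|p_k|\le G$, and let $H\ge\log_q(4MG)$ be an integer. The solutions of
\[
p_1m_{n_1}+\dots+p_Mm_{n_M}=0,\qquad 0\le n_k\le2N,
\]
can be divided into at most $2^MM!$ classes with the following property. For each class there are $t\ge1$ disjoint pairs $\{k,k'\}$ such that $|n_k-n_{k'}|\le H$ for all these pairs and all solutions in the class, and the class has at most $(H+1)^M(2N+1)^t$ elements.
\end{lemma}

\textit{Proof.} Fix the order of the $n_k$, say $n_1\ge\dots\ge n_M$. Put $S_k=\sum_{l\le k}p_lm_{n_l}$, and fix also the set $J=\{0\}\cup\{k\geq 1:|S_k|<m_{n_k}/2\}$. These data define the classes. Note that $1\notin J$ and $M\in J$.

If $k\notin J$, then $m_{n_k}/2\le|S_k|\le MGm_{n_{k+1}}$, so $n_k-n_{k+1}\le H$. If $k\in J$ and $k\ge1$, then $m_{n_k}/2<|S_{k-1}|<2Gm_{n_k}$, so $n_1,\dots,n_{k-1}$ leave at most $H+1$ values for $n_k$. Thus, when the $n_k$ are chosen successively, there are at most $H+1$ choices for $n_k$ unless $k-1\in J$ and $k\notin J$. For these exceptional $k$, which include $k=1$, the pairs $\{k,k+1\}$ are disjoint and have the required property. \eop

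Take $M=8$ and $G=1$. Every cube counted by $E_N(m)$ then has two vertices at bounded distance, whence
\begin{equation}\label{Elac}
E_N(m)=O(N^3).
\end{equation}

We turn to the Gowers norm. If $g$ is supported in an interval of length less than $Q/2$ and is regarded as a function on $\Z_Q=\Z/Q\Z$, then its usual normalized norm is
\begin{equation}\label{embed}
\|g\|_{U^3(\Z_Q)}=Q^{-1/2}\|g\|_U .
\end{equation}
In particular $\|\cdot\|_U$ is a norm. It is invariant under translation, reflection and multiplication by $e(\phi(n))$ for real polynomials $\phi$ of degree at most two. Orthogonality gives
\begin{equation}\label{UE}
\E\,U_N(e(rcy))^8=N^{-4}E_N(c)\qquad(r\in\Z\setminus\{0\}).
\end{equation}
The next facts are standard, see \cite{G,GT} and, for (b), \cite{ET}.

\begin{lemma}\label{gow}
Let $g$ be supported in $[-CN,CN]$. With implied constants depending only on $C$:
\begin{itemize}
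\item[(a)] $|\sum_ng(n)|=O(N^{1/2}\|g\|_U)$.
\item[(b)] $\|g\|_U\le\|g\|_{\ell^2}$.
\item[(c)] If $F_1,F_2,F_3$ are bounded by $1$ and supported in $[-CN,CN]^2$, then
\[
\sum_{t\in\Z^3}g(t_1+t_2+t_3)F_1(t_2,t_3)F_2(t_1,t_3)F_3(t_1,t_2)=O(N^{5/2}\|g\|_U).
\]
\end{itemize}
\end{lemma}

\textit{Proof.} Work in $\Z_Q$ with $Q=\lceil10CN\rceil$. Apply the Cauchy--Schwarz inequality three times, each time removing one $F_l$ and doubling $t_l$. This bounds the sum in (c) by $Q^3\|g\|_{U^3(\Z_Q)}$. The same inequality with $F_l\equiv1$ on $\Z_Q^2$ gives (a). For (b) put $A(h)=\sum_n|g(n)g(n+h)|^2$. The inner sum in the definition of $\|g\|_U^8$ is bounded both by $A(h_1)$ and by $A(h_2)$, and $\sum_hA(h)=\|g\|_{\ell^2}^4$. \eop

For $\Gamma\subset\Z_Q$ put $\|n\|_\Gamma=\max_{\xi\in\Gamma}\operatorname{dist}(\xi n/Q,\Z)$ and $B(\Gamma,\rho)=\{n\in\Z_Q:\|n\|_\Gamma<\rho\}$. This Bohr set is called regular if
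\[
\bigl||B(\Gamma,(1+\kappa)\rho)|-|B(\Gamma,\rho)|\bigr|\le100|\Gamma||\kappa|\,|B(\Gamma,\rho)|
\quad\text{whenever }100|\Gamma||\kappa|\le1 .
\]
A map $\phi:B\to\T$ is locally quadratic if $\sum_\omega(-1)^{|\omega|}\phi(n+\omega\cdot h)=0$ whenever all eight points lie in $B$. We use the following theorem \cite[Theorem 2.7(i)]{GT}.

\begin{theorem}[Green and Tao]\label{inv}
For $0<\eta\le1$ there is $\eta'>0$ with the following property. If $Q$ is odd, $g:\Z_Q\to\mathbb C$, $|g|\le1$ and $\|g\|_{U^3(\Z_Q)}\ge\eta$, then there are a regular Bohr set $B=B(\Gamma,\rho)$ with $|\Gamma|\le1/\eta'$ and $\rho\ge\eta'$, a point $z\in\Z_Q$ and a locally quadratic $\phi$ on $z+B$ such that
$|\sum_{n\in z+B}g(n)e(-\phi(n))|\ge\eta'|B|$.
\end{theorem}

\begin{lemma}\label{test}
For $0<\eta\leq 1$ there is $\delta>0$ such that the following holds for all large $N$. If $|g|\le1$ and $U_N(g)\ge\eta$, then there are complex numbers $u_i,v_j$ $(1\le i,j\le2N)$ of modulus at most $1$, with $u_iv_j=0$ unless $i>j$, such that
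\[
\sum_n\Bigl|\sum_{L(i,j)=n}u_iv_j\,g(L'(i,j))\Bigr|\ge\delta N^2 .
\]
\end{lemma}

\textit{Proof.} Apply Theorem \ref{inv} to $g\mathbf 1_{[0,N]}$ with $Q=10N+1$, using (\ref{embed}). By the pigeonhole principle $|B|/Q$ is bounded below in terms of $\eta$. Let $A$ be the set of $n\in[0,N]$ whose residue lies in $z+B$, and let $\Psi=\mathbf 1_Ag\,e(-\phi)$. Then $|\sum_n\Psi(n)|\ge\delta_1N$, where $\delta_1>0$ depends only on $\eta$.

For a small $\varepsilon>0$ let $D=\{k\in\Z:|k|\le\varepsilon N,\ \|k\|_\Gamma\le\varepsilon\}$. This set is symmetric and contains $0$. Again by the pigeonhole principle, $|D|\ge\delta_2N$ with $\delta_2=\delta_2(\eta,\varepsilon)>0$. We have
\[
\sum_n\Psi(n)=\sum_n|D|^{-2}\sum_{k,l\in D}\Psi(n+k+l).
\]
Call $n$ interior if $10\varepsilon N\le n\le(1-2\varepsilon)N$ and $\|n-z\|_\Gamma<\rho-2\varepsilon$. Then $n+D+D\subset A$. Every $n$ that contributes to the right-hand side satisfies $-2\varepsilon N\le n\le(1+2\varepsilon)N$ and $\|n-z\|_\Gamma<\rho+2\varepsilon$. By regularity only $O_\eta(\varepsilon N+1)$ of these are not interior. Fixing $\varepsilon$ small enough in terms of $\eta$, we find an interior $n_0$ with
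\begin{equation}\label{corr}
\Bigl|\sum_{k,l\in D}g(n_0+k+l)e(-\psi(k+l))\Bigr|\ge\tfrac12\delta_1\delta_2^2N^2,\qquad\psi(k)=\phi(n_0+k).
\end{equation}
The cube with base point $-l$ and sides $l,l,k$ lies in $D+D$. Therefore
\[
\psi(k+l)=2\psi(k)+\bigl(\psi(l)+\psi(-l)-2\psi(0)\bigr)-\psi(k-l).
\]
So $e(-\psi(k+l))$ is a product of unimodular functions of $k$, of $l$ and of $k-l$.

Put $j_0=\lfloor\varepsilon N\rfloor+1$. If $L'(i,j)=i+j$, substitute $(i,j)=(n_0-j_0+k,\,j_0+l)$. Otherwise substitute $(i,j)=(n_0+j_0+k,\,j_0-l)$. In both cases $1\le j<i\le2N$ and $L'(i,j)=n_0+k+l$, while $L(i,j)$ differs from $k-l$ by a constant. Let $u_i$ and $v_j$ be the above functions of $k\in D$ and $l\in D$, extended by zero. The claim follows from (\ref{corr}) and the triangle inequality. \eop

\section{Proof of the theorems}

\subsection{Expansion of the moments}

A circuit is a tuple $(i_1,\dots,i_K)\in\{1,\dots,N\}^K$, with $i_{K+1}=i_1$. Its $k$th edge joins $i_k$ to $i_{k+1}$ and has the label $n_k=L(i_k,i_{k+1})$. The labels and $i_1$ determine the circuit up to $2^K$ choices. The weight of a circuit is $N^{-1}\prod_kX_{i_ki_{k+1}}$, so $\tr X_N^K$ is the sum of all weights.

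Given $H$ and a pair partition $\pi$ of $\{1,\dots,K\}$, a circuit is $\pi$-\emph{matched} if $|n_k-n_{k'}|\le H$ for all $\{k,k'\}\in\pi$. It is \emph{unmatched} if there is no such $\pi$. For odd $K$ all circuits are unmatched.

For even $K$ put $j_k=i_k$ if $L(i,j)=|i-j|$, and $j_k=(-1)^ki_k$ if $L(i,j)=i+j$. With $d_k=j_{k+1}-j_k$ we have in both cases
\begin{equation}\label{signs}
L(i_k,i_{k+1})=|d_k|,\qquad L'(i_k,i_{k+1})=|j_k+j_{k+1}|,\qquad\sum_kd_k=0 .
\end{equation}
Let $T_\pi$ be the total weight of the circuits that satisfy
\begin{equation}\label{opp}
|d_k+d_{k'}|\le H\qquad\text{for all }\{k,k'\}\in\pi .
\end{equation}
In the next two lemmas $X=X_N(P)$, where $P(s,t)=\sum_{1\le|p|\le G}f_p(t)e(ps)$ is real and the $f_p$ are bounded.

\begin{lemma}\label{expand}
Let $K\geq 1$ and let $H\ge\log_q(32KG)$ be an integer. Then
\[
\tr X^K=\sum_{\pi\in\mathcal D_K}T_\pi+O\Bigl(\max_{1\le|p|\le G}U_{2N}(f_p(cy))\Bigr)+R_N,\qquad\E R_N^8=O(N^{-2}).
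\]
The implied constants depend only on $P$, $K$ and $H$.
\end{lemma}

\textit{Proof. Unmatched circuits.} Let $R$ be their total weight. We adapt the counting of cross-matched circuits in \cite{BDJ,HM}. Expand $R^8$ and integrate over $x$. To obtain $\E R^8=O(N^{-2})$ it suffices to show the following: for fixed $p_1,\dots,p_{8K}$ and a fixed class in Lemma \ref{count}, there are $O(N^{4K+6})$ tuples of eight unmatched circuits whose labels lie in this class.

Let the class have $t$ pairs, so that $u=8K-2t$ edges are unpaired. Lemma \ref{count} gives the bound $O(N^{8+t})$, which suffices if $u\ge4$.

Now let $u\le2$. Join two circuits if an edge of one is paired with an edge of the other. At least six circuits have all their edges paired. As they are unmatched, none of these six is isolated. Hence the graph on the eight circuits has at most five components. Choose a rooted spanning tree in each component, and order the circuits so that children precede their parents. Then at least three circuits have an edge paired with an edge of a later circuit.

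We construct the circuits in this order, one vertex at a time. In three such circuits we start so that the edge just mentioned is the closing edge. A starting vertex has $N$ possible values. Any other vertex has $O(1)$ values if the edge leading to it is paired with an earlier edge, and at most $N$ values otherwise. There are $t+u\le4K+1$ edges that are not paired with an earlier edge. At least three of them are closing edges and lead to no new vertex. The count is therefore $O(N^{8+t+u-3})=O(N^{4K+6})$.

This settles odd $K$. From now on $K$ is even.

\textit{Matched circuits.} Every circuit has weight $O(N^{-1-K/2})$. If a circuit is matched by two different partitions, its labels form at most $K/2-1$ groups of bounded diameter. There are $O(N^{K/2})$ such circuits.

If a $\pi$-matched circuit violates (\ref{opp}), then $|d_k-d_{k'}|\le H$ for each violating pair. By (\ref{signs}) the sum of the $d_k$, taken over one element of each violating pair, is $O(1)$. This fixes one of the $K/2$ free steps up to $O(1)$ choices, so again there are $O(N^{K/2})$ circuits. Since (\ref{opp}) implies that a circuit is $\pi$-matched,
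\[
\tr X^K=\sum_\pi T_\pi+R+O(N^{-1}),
\]
where $\pi$ runs over all pair partitions.

\textit{Crossing partitions.} Let $\{k_1,k_3\},\{k_2,k_4\}\in\pi$ with $k_1<k_2<k_3<k_4$. Let $\Lambda$ be the set of all $j\in\Z^K$ satisfying (\ref{opp}). Then $N^{1+K/2}T_\pi$ is a sum of $O(1)$ terms $\sum_{j\in\Lambda}\Phi(j)$, where
\[
\Phi(j)=\prod_{k=1}^K\mathbf 1_{I_k}(j_k)\,e(p_km_{|d_k|}x)\,g_k(j_k+j_{k+1}),\qquad
g_k(n)=f_{p_k}(c_{|n|}y)\mathbf 1_{\{|n|\le2N\}},
\]
and each $I_k$ is $[1,N]$ or $[-N,-1]$. Let $w_1\in\Z^K$ be the indicator vector of $\{k_1+1,\dots,k_3\}$, let $w_2$ be that of the complement, and let $w_3$ be that of $\{k_2+1,\dots,k_4\}$. Translation by one of these vectors changes only two of the $d_k$. These two are paired and change by opposite amounts. Hence $\Lambda$ is invariant, and
\begin{equation}\label{avg}
\sum_{j\in\Lambda}\Phi(j)=N^{-3}\sum_{j\in\Lambda}\ \sum_{1\le t_1,t_2,t_3\le N}\Phi(j+t_1w_1+t_2w_2+t_3w_3).
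\end{equation}
The inner sum vanishes unless $\|j\|_\infty\le3N$, which leaves $O(N^{1+K/2})$ points $j\in\Lambda$.

Fix such a point. Each factor $\mathbf 1_{I_k}$ is independent of $t_1$ or of $t_2$. So is each factor belonging to an edge other than $k_1$ and $k_3$. The factors of the edge $k_1$, and the factor $e(p_{k_3}m_{|d_{k_3}|}x)$, are independent of $t_3$. The only remaining factor is
\[
g_{k_3}(j_{k_3}+j_{k_3+1}+t_1+t_2+2t_3).
\]
Apply Lemma \ref{gow}(c) in the variables $t_1,t_2,2t_3$, including the range and parity restrictions in the $F_l$. The inner sum in (\ref{avg}) is $O(N^{5/2}\|g_{k_3}\|_U)$. Moreover
\[
\|g_{k_3}\|_U\le2(2N)^{1/2}U_{2N}(f_{p_{k_3}}(cy))+O(1).
\]
Thus $T_\pi=O(\max_pU_{2N}(f_p(cy))+N^{-1/2})$, and the lemma follows. \eop

\begin{lemma}\label{nc}
For $\pi\in\mathcal D_K$,
\begin{equation}\label{nc1}
|T_\pi-1|\le K\bigl((2H+1)(1+\|P\|_\infty^2)\bigr)^{K/2}\max_{0\le h\le H}V_N(P,h).
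\end{equation}
For $0\le h\le H$,
\begin{equation}\label{nc2}
2V_N(P,h)^2\le\sum_{\pi\in\mathcal D_4}T_\pi-4\tr X^2+2 .
\end{equation}
\end{lemma}

\textit{Proof.} For $K=2$ we have $T_\pi=\tr X^2$, so $|T_\pi-1|\le V_N(P,0)$. Let $K\ge4$. The partition contains a pair of neighbours, and after a rotation we may assume that this is $\{K-1,K\}$. Let $\pi'\in\mathcal D_{K-2}$ consist of the other pairs.

For the pair $\{K-1,K\}$ condition (\ref{opp}) reads $|i_{K-1}-i_1|\le H$. No condition involves $i_K$, and summation over $i_K$ produces the factor $(X^2)_{i_{K-1},i_1}$. If this factor is replaced by $\delta_{i_{K-1},i_1}$, we obtain exactly $T_{\pi'}$. For given $i_1$, at most $((2H+1)N)^{K/2-1}$ paths $(i_1,\dots,i_{K-1})$ satisfy the conditions of $\pi'$. Therefore
\[
|T_\pi-T_{\pi'}|\le\bigl((2H+1)\|P\|_\infty^2\bigr)^{K/2-1}\sum_{|h|\le H}V_N(P,|h|),
\]
and (\ref{nc1}) follows by induction.

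For both $\pi\in\mathcal D_4$ we have $T_\pi=N^{-1}\sum_{|i-i'|\le H}(X^2)_{ii'}^2$. So the right-hand side of (\ref{nc2}) equals $2N^{-1}\sum_{|i-i'|\le H}((X^2)_{ii'}-\delta_{ii'})^2$. The Cauchy--Schwarz inequality gives (\ref{nc2}). \eop

For even $K$ write $\|A\|_{(K)}=(\E\tr A^K)^{1/K}$. This is a norm on random symmetric matrices.

\begin{lemma}\label{tail}
Let $f$ be admissible and of finite variation. For $l\ge0$ put
\[
P_l(s,t)=\sum_{1\le|p|<2^l}f_p(t)e(ps).
\]
Then for every even $K$,
\[
\limsup_{N\to\infty}\|X_N(f-P_l)\|_{(K)}=O\bigl((l+1)2^{-l/K}\bigr).
\]
In particular all moments of $\E\mu_N$ are bounded in $N$, and for every $K\geq1$
\begin{equation}\label{approx}
\lim_{l\to\infty}\limsup_{N\to\infty}\E|\tr X_N(f)^K-\tr X_N(P_l)^K|=0 .
\end{equation}
\end{lemma}

\textit{Proof.} All constants here are independent of $l$ and $N$. For $l\ge1$ let $F_l=P_l-P_{l-1}$. The Hausdorff--Young inequality in $s$ and (\ref{decay}) give
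\[
\|F_l\|_K^K+\|f-P_l\|_K^K=O(2^{-l}).
\]
Expand $\E\tr X_N(F_l)^K$ into circuits, with $H=\lceil\log_q(4K2^l)\rceil=O(l)$. There are $O(l^KN^{1+K/2})$ matched circuits. By H\"older's inequality each contributes at most $N^{-1-K/2}\|F_l\|_K^K$.

For the unmatched circuits we expand $F_l$ in its frequencies $p$ and integrate over $x$. By (\ref{decay}), the sum of $\prod_k\|f_{p_k}\|_\infty$ over all choices of $p_1,\dots,p_K$ is $O(1)$. For each choice, the labels of a contributing unmatched circuit lie in a class of Lemma \ref{count} with $t\le K/2-1$. So there are $O(l^KN^{K/2})$ such circuits. Altogether
\[
\|X_N(F_l)\|_{(K)}=O\bigl(l\,2^{-l/K}+lN^{-1/K}\bigr).
\]
We sum this over the levels $l+1,\dots,l_N$, where $l_N=\lceil K\log_2N\rceil$. For the remainder, H\"older's inequality alone gives $\|X_N(f-P_{l_N})\|_{(K)}^K\le N^{K/2}\|f-P_{l_N}\|_K^K\to0$. This proves the estimate. The case $l=0$ bounds the moments, and (\ref{approx}) follows from H\"older's inequality for traces. \eop

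\subsection{Necessity of condition (U)}

The next proof uses a Riesz product as a test function, as in the classical proof of Sidon's theorem on lacunary series \cite{Z}. The function $f$ need not be admissible here.

\begin{lemma}\label{riesz}
Let $f$ be real and of finite variation, with $\|f\|_2=1$. If $\E\mu_N\to\sigma$ weakly, then (U) holds.
\end{lemma}

\textit{Proof.} Both $\E\mu_N$ and $\sigma$ have second moment $1$, and $(|t|-2)_+^2\le t^2-\min(t^2,4)$. Hence
\begin{equation}\label{outside}
\E\int(|t|-2)_+^2\,d\mu_N(t)\to0 .
\end{equation}
Suppose that (U) fails for some $p\ne0$. Since $f_p$ is bounded, there are $\eta>0$ and infinitely many $N$ for which the set $Y_N=\{y:U_N(f_p(cy))\ge\eta\}$ has measure at least $\eta$. Fix such an $N$ and $y\in Y_N$. All estimates below are uniform in $y$.

Put $M=2N$ and $X=X_M(f)$. Apply Lemma \ref{test} to a fixed multiple of $f_p(cy)$. We obtain vectors $u,v$ such that the numbers
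\[
w_n(p')=\frac1M\sum_{L(i,j)=n}u_iv_jf_{p'}(c_{L'(i,j)}y)\qquad(1\le n\le2M,\ p'\in\Z)
\]
satisfy $\sum_n|w_n(p)|\ge\delta M$, with $\delta>0$ independent of $N$ and $y$. By (\ref{decay}) we also have $|w_n(p')|\le C/(1+|p'|)$.

For a real symmetric $M\times M$ matrix $A$ and $\theta\in\T$ put
\[
Z_A(\theta)=\frac1M\sum_{i,j}u_iv_j\,e(L(i,j)\theta)A_{ij}.
\]
Only terms with $i>j$ occur. So $e(L(i,j)\theta)=e(i\theta)e(\pm j\theta)$ with a fixed sign, and each value of $L$ occurs at most $M$ times. Using Parseval's identity and the Cauchy--Schwarz inequality for the second bound, we get
\begin{equation}\label{Zb}
|Z_A(\theta)|\le\|A\|_{\mathrm{op}},\qquad\int_\T|Z_A(\theta)|^2\,d\theta\le\tr A^2 .
\end{equation}
As a function of $(x,\theta)$, $Z_X$ has the Fourier series
\[
Z_X=M^{-1/2}\sum_{n=1}^{2M}\sum_{p'}w_n(p')\,e(p'm_nx+n\theta).
\]

Choose an integer $\kappa$ with $q^\kappa\ge3$. There is a set $I\subset[1,2M]$, contained in one residue class modulo $\kappa$, with $\sum_{n\in I}|w_n(p)|\ge\delta M/\kappa$. Write $w_n(p)=|w_n(p)|e(\tau_n)$, put $\lambda=4\kappa/\delta$ and
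\[
\Pi(x,\theta)=\prod_{n\in I}\Bigl(1+2\lambda M^{-1/2}\cos2\pi(pm_nx+n\theta+\tau_n)\Bigr).
\]
For large $N$ this is nonnegative. The sums $\sum_{n\in I}\epsilon_nm_n$ with $\epsilon_n\in\{0,\pm1\}$ are distinct, because consecutive $m_n$, $n\in I$, have ratio at least $3$. Therefore
\[
\iint\Pi=1,\qquad\|\Pi\|_2^2=(1+2\lambda^2/M)^{|I|}\le e^{4\lambda^2}.
\]
The coefficient of $\Pi$ at $\pm(pm_n,n)$, $n\in I$, is $\lambda M^{-1/2}e(\pm\tau_n)$. Every other nonconstant coefficient has modulus at most $\lambda^2/M$.

We compute $\iint Z_X\Pi$ by Parseval's identity. The frequencies $0$ and $-(pm_n,n)$ do not occur in $Z_X$. The frequencies $(pm_n,n)$ with $n\in I$ contribute
\[
\frac\lambda M\sum_{n\in I}|w_n(p)|\ge4 .
\]
The other frequencies $(p'm_n,n)$ with $|p'|\le M$ contribute $O(M^{-1/2}\log M)$. Those with $|p'|>M$ contribute $O(M^{-1/2}\|\Pi\|_2)$ by the Cauchy--Schwarz inequality. Thus $|\iint Z_X\Pi|\ge3$ for large $N$.

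Truncate the eigenvalues of $X$ at $\pm2$. This gives $X=X'+X''$ with $\|X'\|_{\mathrm{op}}\le2$ and $\tr(X'')^2=\int(|t|-2)_+^2\,d\mu_M$. By (\ref{Zb}),
\[
3\le\Bigl|\iint Z_X\Pi\Bigr|\le2+e^{2\lambda^2}\Bigl(\int_\T\tr(X'')^2\,dx\Bigr)^{1/2}.
\]
Integration over $y\in Y_N$ yields $\E\int(|t|-2)_+^2\,d\mu_{2N}\ge\eta e^{-4\lambda^2}$ for infinitely many $N$. This contradicts (\ref{outside}). \eop

\subsection{Proof of Theorem \ref{C} and Corollary \ref{D}}

For symmetric $A,B$ the Cauchy--Schwarz inequality gives $N^{-1}\sum_i|(AB)_{i,i+h}|\le(\tr A^2\tr B^2)^{1/2}$. With $P_l$ as in Lemma \ref{tail}, it follows that
\begin{equation}\label{Vapprox}
\E|V_N(f,h)-V_N(P_l,h)|\le2\|f-P_l\|_2=O(2^{-l/2})
\end{equation}
uniformly in $N$ and $h$.

Assume (U) and (V). Apply Lemma \ref{expand} and (\ref{nc1}) to $P_l$, with $H=\lceil\log_q(32K2^l)\rceil=O(l)$. By (\ref{decay}) we have $\|P_l\|_\infty=O(l)$. Together with (\ref{Vapprox}) this gives
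\[
\limsup_{N\to\infty}\E|\tr X_N(P_l)^K-\sigma_K|=O(l^{3K/2}2^{-l/2}).
\]
Letting $l\to\infty$ and using (\ref{approx}), we get $\E|\tr X_N(f)^K-\sigma_K|\to0$ for every $K$. As $\sigma$ is determined by its moments, $\mu_N\to\sigma$ in probability and $\E\mu_N\to\sigma$.

Conversely, let $\E\mu_N\to\sigma$. Lemma \ref{riesz} gives (U). The sixth moments are bounded by Lemma \ref{tail}, so $\E\tr X_N(f)^4\to2$. Fix $h$, and apply Lemma \ref{expand} and (\ref{nc2}) to $P_l$ with a sufficiently large $H\ge h$. We obtain
\[
2\limsup_{N\to\infty}\E V_N(P_l,h)^2\le\limsup_{N\to\infty}\E\bigl(\tr X_N(P_l)^4-4\tr X_N(P_l)^2+2\bigr).
\]
By (\ref{approx}) the right-hand side tends to $2-4+2=0$ as $l\to\infty$. Now (\ref{Vapprox}) gives (V), and Theorem \ref{C} is proved.

For the corollary let both sequences be lacunary. If $f$ is admissible, each $f_p$ is an $L^2$-limit of trigonometric polynomials without constant term. So (U) follows from (\ref{Elac}), (\ref{UE}) and Lemma \ref{gow}(b). In view of Theorem \ref{C} it remains to show that $\E\mu_N\to\sigma$ forces admissibility. By Lemma \ref{gow}(a) and Lemma \ref{riesz}, for $p\ne0$,
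\[
\Bigl|\int_\T f_p\Bigr|=\Bigl|\E\frac1{N+1}\sum_{n=0}^Nf_p(c_ny)\Bigr|=O\bigl(\E U_N(f_p(cy))\bigr)\to0 .
\]
Either sequence may be taken as $m$. Hence the Fourier coefficients $\hat f(p,0)$ and $\hat f(0,p)$ vanish for $p\neq0$. Since $\int f=0$, the function $f$ is admissible. \eop

\subsection{Proof of Theorem \ref{A}}

We return to the order of the variables in (\ref{model}). Given $h\ge0$ and nonzero $p,p',r,r'$, put
\[
\alpha_n=pa_n+p'a_{n+h},\qquad\beta_n=rb_{|n|}+r'b_{|n+h|},
\]
\[
W_i=\frac1N\sum_{j=1}^Ne(\alpha_{i+j}x_1+\beta_{i-j}x_2),\qquad\Sigma_N=\frac1N\sum_{i=1}^N|W_i|^2 .
\]
For an admissible trigonometric polynomial $f=\sum\hat f(p,r)e(ps+rt)$ we have
\begin{equation}\label{square}
(X_N^2)_{i,i+h}=\sum_{p,r,p',r'}\hat f(p,r)\hat f(p',r')\,W_i ,
\end{equation}
where $W_i$ depends on the summation indices. Call the parameters trivial if $h=0$ and $(p',r')=(-p,-r)$. The trivial terms in (\ref{square}) add up to $\delta_{h,0}$. So $V_N(f,h)$ is bounded by a fixed finite linear combination of the quantities $\Sigma_N^{1/2}$ with nontrivial parameters.

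By orthogonality $\E\Sigma_N=N^{-3}\Theta_N$, where $\Theta_N$ counts the triples $1\le i,j,j'\le N$ with $\alpha_{i+j}=\alpha_{i+j'}$ and $\beta_{i-j}=\beta_{i-j'}$.

Let $h\ge1$, and let $D_N$ be the largest number of solutions of the system in (D2), over all $\nu,\nu'$. For every $\varepsilon>0$,
\begin{equation}\label{theta}
D_N^2/N\le\Theta_N\le\varepsilon N^3+4\varepsilon^{-2}ND_N .
\end{equation}
The lower bound is the Cauchy--Schwarz inequality over $i$. For the upper bound, note that $\alpha$ on $[2,2N]$ and $\beta$ on $(-N,N)$ each have at most $2/\varepsilon$ values that are taken more than $\varepsilon N$ times. At most $4\varepsilon^{-2}D_N$ pairs $(i,j)$ give such a value for both $\alpha_{i+j}$ and $\beta_{i-j}$. Every other pair admits at most $\varepsilon N$ indices $j'$. By (\ref{theta}), condition (D2) is equivalent to $\E\Sigma_N\to0$ for all parameters with $h\ge1$.

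Let $h=0$ and let the parameters be nontrivial. Then $\alpha_n$ is a fixed nonzero multiple of $a_n$, or $\beta_n$ is a fixed nonzero multiple of $b_{|n|}$. If a sequence $c$ is constant on $A\subset[0,2N]$, then $\|\mathbf 1_A\|_U^8\le E_{2N}(c)$, and Lemma \ref{gow}(a) gives $|A|=O(N^{1/2}E_{2N}(c)^{1/8})$. Hence
\begin{equation}\label{hzero}
\E\Sigma_N=O\Bigl(\bigl(N^{-4}(E_{2N}(a)+E_{2N}(b))\bigr)^{1/8}\Bigr).
\end{equation}

\textit{(i) implies (ii).} Let $f$ first be an admissible trigonometric polynomial. Then (U) follows from (D1) and (\ref{UE}), and (V) follows from (\ref{theta}) and (\ref{hzero}). By Theorem \ref{C}, $\mu_N\to\sigma$ in probability. A general admissible $f$ is the $L^2$-limit of its normalized square partial Fourier sums $P$, which are admissible. Since $\E\tr X_N(f-P)^2=\|f-P\|_2^2$, statement (ii) follows from (\ref{HW}).

\textit{(ii) implies (iii)} by bounded convergence. In the same way (ii) gives $\E\mu_N\to\sigma$ for every admissible $f$ of finite variation, so the last assertion of the theorem follows from Theorem \ref{C}.

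\textit{(iii) implies (i).} By Theorem \ref{C}, conditions (U) and (V) hold for all admissible trigonometric polynomials. For $f=\sqrt2\cos2\pi(s+t)$ we have $f_1(t)=e(t)/\sqrt2$. As $U_N(e(cy))$ is bounded, (U) and (\ref{UE}) give $E_N(c)=o(N^4)$. Together with (\ref{Elac}) this is (D1).

Next fix $h\ge1$ and nonzero $p,p',r,r'$. Let $f$ be the positive multiple of $\cos2\pi(ps+rt)+\cos2\pi(p's+r't)$ that has norm $1$. All terms of (\ref{square}) have nonnegative Fourier coefficients as functions of $(x_1,x_2)$. By Parseval's identity, $\E|W_i|^2=O(\E(X_N^2)_{i,i+h}^2)$ for the chosen parameters. Since $|(X_N^2)_{i,i+h}|\le\|f\|_\infty^2$, we get
\[
\E\Sigma_N=O\bigl(\E V_N(f,h)+h/N\bigr)\to0 .
\]
By (\ref{theta}) this proves (D2). \eop

\subsection{Proof of Theorem \ref{B}}

We may use the same $\varepsilon\le1$ in both hypotheses. Put $N_k=k^{\lceil16/\varepsilon\rceil}$. We first show that $\Sigma_{N_k}\to0$ almost surely for all nontrivial parameters. For $h=0$ this holds because $\sum_k\E\Sigma_{N_k}<\infty$ by (\ref{hzero}).

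Let $h\ge1$. If $a$ satisfies (D3), we apply that condition to $\alpha$ on $[0,2N]$. If $b$ does, we apply it to $\beta_n=rb_n+r'b_{n+h}$ and to $\beta_{-n-h}=r'b_n+rb_{n+h}$, where $0\le n\le N$. In either case we can delete $o(N)$ terms from each $W_i$, uniformly in $i$, so that each remaining frequency occurs $O(N^{1-\varepsilon})$ times. The corresponding average $\Sigma_N'$ has expectation $O(N^{-\varepsilon})$. Moreover $\Sigma_N\le2\Sigma_N'+o(1)$ with a deterministic error. So again $\Sigma_{N_k}\to0$ almost surely. In the same way (\ref{UE}) gives $U_{N_k}(e(rcy))\to0$ almost surely for $r\ne0$.

Now $N^3\Sigma_N$ is a sum over triples in $[1,N]^3$, and $N^4U_N(e(rcy))^8$ is a sum over cubes in $[0,N]$. In both sums the terms are unimodular and do not depend on $N$. Since $N_{k+1}/N_k\to1$, both almost sure limits hold along all $N$.

Let $P$ be an admissible trigonometric polynomial. By the above, the Gowers norms in Lemma \ref{expand} and the quantities $V_N(P,h)$ tend to zero almost surely. So does $R_N$, by the Borel--Cantelli lemma. Lemma \ref{expand} and (\ref{nc1}) give $\tr X_N(P)^K\to\sigma_K$ almost surely for all $K$. Fix $(x_1,x_2)$ for which this holds for a countable $L^2$-dense set of admissible trigonometric polynomials, and for which $\Sigma_N\to0$ for all nontrivial parameters.

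Every nonzero vector of $\Z^2$ has the form $(p+p',r+r')$ with nonzero $p,p',r,r'$. Hence the case $h=0$ and Weyl's criterion show that the points $(a_{i+j}x_1,b_{|i-j|}x_2)$, $1\le i,j\le N$, become equidistributed in $\T^2$. For Riemann integrable $f$ this yields $\tr X_N(f-P)^2\to\|f-P\|_2^2$. The theorem follows from (\ref{HW}) on letting $P\to f$ in $L^2$. \eop

\section{Examples}

\subsection{Two lacunary sequences}\label{exlac}

If both sequences are lacunary, then (D1) holds by (\ref{Elac}). Thus (D2) alone is the exact condition in Theorem \ref{A}, and Theorem \ref{B} applies as soon as one of the two sequences satisfies (D3).

We check that (\ref{lob}) implies (D3) for $a$. We may assume $\varepsilon\le1$. Fix $h,p,p'$. By (\ref{lob}), for all but $o(N)$ indices $n\le N$ the number $\alpha_n=pa_n+p'a_{n+h}$ satisfies
\[
\tfrac12q^{-CN^{1-\varepsilon}}a_n\le|\alpha_n|\le(|p|+|p'|)a_{n+h}.
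\]
If two such indices give the same value, then by (\ref{gap}) they differ by $O(N^{1-\varepsilon})$. This is (D3). (In \cite{L} the sequence $a$ starts at $n=1$. To add a term $a_0$, first multiply $a$ by a large integer. This changes neither (\ref{lob}) nor the joint law of the matrices.)

The converse is false. For $a_n=2^n+n$ we have $a_{n+1}-2a_n=1-n$, so the sum in (\ref{lob}) is at least $N/2$ for large $N$. On the other hand
\[
\alpha_n=(p+2^hp')2^n+(p+p')n+p'h
\]
takes each value at most twice, so (D3) holds.

If $c_{n+1}/c_n\to\infty$, then $|pc_n+p'c_{n+h}|$ is eventually strictly increasing, and (D3) holds too. In particular Theorem \ref{B} applies to $a_n=2^n$ when $b$ is superlacunary, and also when $b_n=2^n+n$.

\subsection{Polynomials and primes}

Let one of the two sequences be an arbitrary lacunary sequence, and denote the other by $c$.

Suppose first that $c_n$ is an integer polynomial in $n$ of degree $k$, without zeros at $n=0,1,2,\dots$. If $k\ge3$, its third difference is a nonzero polynomial in $(n,h_1,h_2,h_3)$, so $E_N(c)=O(N^3)$. Moreover $pc_n+p'c_{n+h}$ has degree at least $k-1$, so (D3) holds. The semicircle law therefore holds in probability for all admissible $f$, and almost surely for the Riemann integrable ones.

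If $k\le2$, the semicircle law fails for \emph{every} admissible $f$ of finite variation, even in the mean. Indeed, choose $p\ne0$ and $r$ with $\gamma=\int f_p(t)e(-rt)\,dt\ne0$. Multiplication by $e(-rc_ny)$ does not change $U_N$. So Lemma \ref{gow}(a) gives
\[
|\gamma|=\Bigl|\E\frac1{N+1}\sum_{n=0}^Nf_p(c_ny)e(-rc_ny)\Bigr|=O\bigl(\E U_N(f_p(cy))\bigr),
\]
and (U) is violated.

Now let $c$ be the increasing sequence of primes. The classical expansion $c_n=n(\log n+\log\log n-1+o(1))$ shows that, for fixed $\varepsilon>0$ and uniformly for $\varepsilon N\le n\le N$,
\[
c_n=n\log n+(\log\log N-1)n+o(N).
\]
The third derivative of $t\log t$ is $-t^{-2}$. On a cube in $[\varepsilon N,N]$ with $|h_1|,|h_2|,|h_3|\ge\varepsilon N$, the third difference of $c$ therefore has modulus at least $\varepsilon^3N-o(N)$. There are $O(\varepsilon N^4)$ other cubes, so (D1) holds.

For (D2) it suffices that $pc_n+p'c_{n+h}$, $n\le N$, takes each value $o(N)$ times, uniformly in the value. If $p+p'\ne0$, this follows from
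\[
pc_n+p'c_{n+h}=(p+p')n\log N+o(N\log N).
\]
If $p+p'=0$, we use Brun's sieve bound (see \cite{HR}): uniformly for $1\le\nu\le T$, there are $O(T\log\log T/\log^2T)$ pairs of primes up to $T$ with difference $\nu$. For $T=2N\log N$ this is $o(N)$. Hence the semicircle law holds in probability for all admissible $f$.

\subsection{The sequence $2^n$}

Let $a_n=b_n=2^n$, so that (D2) fails. Let $f$ be admissible and of finite variation, and put
\[
F_h^+(s,t)=f(s,t)f(2^hs,2^ht),\qquad F_h^-(s,t)=f(s,2^ht)f(2^hs,t),\qquad\gamma_h^\pm=\int_{\T^2}F_h^\pm .
\]
We claim that $\E\mu_N\to\sigma$ if and only if $\gamma_h^+=\gamma_h^-=0$ for all $h\ge1$.

Up to an error $O(1/N)$ we have
\[
(X_N^2)_{i,i+h}=\frac1N\sum_{j=1}^{i}F_h^+(2^{i+j}x_1,2^{i-j}x_2)+\frac1N\sum_{j=i+h+1}^{N}F_h^-(2^{i+j}x_1,2^{j-i-h}x_2).
\]
If $F_h^\pm$ is replaced by a nonconstant character, the terms in each sum are orthogonal, so the normalized sum has $L^2$-norm at most $N^{-1/2}$. Approximating $F_h^\pm$ in $L^1$ by trigonometric polynomials, we obtain
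\[
\E V_N(f,h)\to\int_0^1\bigl|u\gamma_h^++(1-u)\gamma_h^--\delta_{h,0}\bigr|\,du .
\]
Since $\gamma_0^\pm=1$, the claim follows from Corollary \ref{D}.

For $f=\cos2\pi(s+t)+\cos4\pi(s+t)$, which up to normalization is the counterexample in \cite{L}, we find $\gamma_1^+=1/2$. For $f=\sqrt2(\cos2\pi s+\cos4\pi s)\cos2\pi t$ all $\gamma_h^\pm$ with $h\ge1$ vanish, and the semicircle law holds in probability.

\end{document}
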